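\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HK}{\textnormal{HK}}
\newcommand{\Hk}{\mathcal{H}^k}
\newcommand{\measp}{\mathcal{M}_+}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\dM}{\mathsf{d}}
\newcommand{\Dow}{\mathcal{D}}
\newcommand{\jap}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cos}{Cos}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}

\title{The Hellinger--Kantorovich barycenter tree recovers manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

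\begin{document}
\maketitle
\begin{abstract}
We consider the Hellinger--Kantorovich barycenter between Dirac measures whose positions follow a smooth density on a closed $k$-dimensional submanifold $M\subset\R^d$, blurred by bounded noise of small size $\sigma$. The data are $d$-dimensional, and the barycenter problem is convex and does not involve $k$. We prove that the barycenter is nevertheless unique and that its support is exactly a $k$-dimensional submanifold, isotopic to $M$ and at distance $O(\sigma^2)$ from it. This holds under an explicit and essentially necessary condition on the ratio between noise and length scale. Given of the order of $\sigma^{-k}\log(1/\sigma)$ samples, the optimal transport plans to the barycenter define a simplicial complex with the homotopy type of $M$. This answers a question of Friesecke, Matthes and Schmitzer on higher Betti numbers in the barycenter tree.
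\end{abstract}

\section{Introduction}
\subsection{Overview}
\paragraph{Unbalanced transport and barycenters.}
The Hellinger--Kantorovich ($\HK$) distance \cite{KMV,CPSV1,LMS} compares measures of arbitrary mass by combining transport with growth and decay. Its barycenters, the counterpart of the Wasserstein barycenters of \cite{AC}, were introduced in \cite{FMS,CP}. The two notions differ most visibly when the inputs are Dirac measures. The Wasserstein barycenter then retains only the mean position, whereas the $\HK$ barycenter resolves the data at a prescribed length scale.

\paragraph{The barycenter tree.}
Friesecke, Matthes and Schmitzer \cite{FMS} proposed to analyze data through the family of $\HK$ barycenters at all scales, which they named the barycenter tree. In their experiments the number of connected components of the support has a plateau at the true number of clusters. They pointed out the resemblance to topological data analysis and asked whether the tree and its optimal plans yield meaningful simplicial complexes and higher Betti numbers. They also asked whether the number of components is monotone in the scale, and what the barycenter between a continuum of Dirac measures looks like. Behind these questions lies a single one: does the barycenter know the shape of the data?

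\paragraph{Manifold fitting.}
The standard test case is a distribution near an unknown submanifold. Principal curves \cite{HS} and their transport-based variants \cite{KHK} lead to non-convex problems in which the parameter domain is chosen beforehand. Density ridges \cite{GPVW,LogRidge} and the construction of \cite{FILN} produce a manifold of a prescribed dimension, which for Gaussian noise of size $\sigma$ is within about $\sigma^2$ of the true one. Unions of balls recover the homotopy type \cite{NSW} but are full-dimensional.

\paragraph{Outline and contribution.}
We show that the barycenter tree finds the dimension, the topology and the position of a noisy manifold by itself. After a reminder in Section \ref{sec:Reminder}, the two main results are stated in Section \ref{sec:Main}.
\begin{itemize}
\item In a window of scales the barycenter of the noisy distribution is unique, and its support is a submanifold isotopic to the true one and $O(\sigma^2)$-close to it (Theorem \ref{thm:Manifold}). This is an exact statement for every small $\sigma>0$.
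\item For a finite sample, the complex which records the data points that send mass to a common location has the homotopy type of the manifold (Theorem \ref{thm:Complex}).
\end{itemize}
Thus all Betti numbers have a plateau at the correct value.

The barycenter is supported on the maximum set of a dual function. A convexity estimate confines this set to a $k$-dimensional graph. The main difficulty is to show that the barycenter fills the graph, rather than breaking into atoms or leaving small holes. Its density solves a nonlocal obstacle problem whose linearization smooths by $k+5$ derivatives, so weak closeness to a positive density is of no help. Moreover, the graph depends on the density. In Section \ref{sec:Kernel} we show that the noise makes the linearization elliptic. In Section \ref{sec:Penalized} we deform the problem through a family of convex problems and carry a high-order estimate along the deformation. Section \ref{sec:Complex} treats finite samples. Section \ref{sec:Limits} shows that our condition on the scale is necessary up to a borderline case and that, for a continuum of Dirac measures, the number of components need not be monotone.

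\paragraph{Relation to \cite{BMS} and to mixture models.}
Bonafini, Minevich and Schmitzer \cite{BMS} developed existence, stability and duality for a continuum of Dirac measures. They also studied the limit of vanishing length scale, gave examples without discrete barycenters, and documented numerically that the tree is not a successive merging of clusters. The material of Section \ref{sec:Reminder} is due to them and to \cite{FMS}. The functional resembles the likelihood of a nonparametric mixture \cite{Lindsay}, which has been used across scales for clustering \cite{AY}. In that setting supports of intermediate dimension occur in rotationally symmetric examples \cite{PS}, and they were observed numerically in the related rate-distortion problem \cite{CB}. We know of no earlier result that identifies the support for a general manifold when the kernel is unrelated to the noise.

\subsection{Notation and preliminaries}
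\begin{itemize}
\item $\measp(X)$ is the set of finite non-negative measures on $X$, $\|\nu\|$ is the mass of $\nu$, and $\Hk$ is Hausdorff measure. Measures and their densities share the same symbol. Balls $B(x,\varrho)$ are open, and $D_t(x):=tx$.
\item $R:=\pi/2$, $\Cos(\varrho):=\cos(\min\{\varrho,R\})$ and $K(x):=\Cos(|x|)^2=:\kappa(|x|^2)$. The kernel $K$ is of class $C^{1,1}$. The function $\kappa$ is analytic on $[0,R^2]$ with a double zero at $R^2$.
\item We fix $1\le k<d$ and write $x=(x',z)\in\R^k\times\R^{d-k}$. Derivatives in $x'$ are called tangential.
\item $\|\cdot\|_m$ is the norm of the Sobolev space $H^m(\R^k)$, $\jap{\xi}:=(1+|\xi|^2)^{1/2}$, and
\[ s:=(k+5)/2. \]
Since $s>k/2$, the space $H^s$ is an algebra and finite measures belong to $H^{-s}$.
\item $\chi\in C_c^\infty(\R^k;[0,1])$ equals $1$ on $B(0,1)$ and is supported in $B(0,2)$, and $\chi_L:=\chi(\cdot/L)$ for $L\ge1$. Positive constants $c,C$ never depend on $L$, while $C_L$ may.
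\item $\ell_0$ is a sufficiently large integer that depends only on $d$. In particular, $C^{\ell_0}$ functions are multipliers on $H^{\pm s}$.
\end{itemize}

\begin{lemma}\label{lem:Fourier}
One has $|\hat K(\xi)|+|\nabla\hat K(\xi)|\le C\jap{\xi}^{-(d+5)/2}$. The Fourier transform $\hat K_z$ of $K(\cdot,z)$ on $\R^k$ satisfies
\[
\hat K_z(\xi)=A(z)\,|\xi|^{-s}\cos\big(|\xi|\sqrt{R^2-|z|^2}-\vartheta_0\big)+O(|\xi|^{-s-1})\qquad\text{as }|\xi|\to\infty,
\]
locally uniformly in $|z|<R$, where $\vartheta_0$ is a constant and $A>0$ is continuous.
\end{lemma}
\begin{proof}
Expand $\kappa(\tau)$ in the powers $(R^2-\tau)_+^j$, $j\ge2$, up to a remainder that is as smooth as desired. The first coefficient is positive. In dimension $n$ the transform of $(\varrho^2-|\cdot|^2)_+^j$ is a positive multiple of $(\varrho/|\xi|)^{n/2+j}J_{n/2+j}(\varrho|\xi|)$, see \cite[Chapter IV]{SW}. Now use the asymptotics of the Bessel functions and of their derivatives.
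\end{proof}

\section{Reminder: HK barycenter between Dirac measures}\label{sec:Reminder}
By the semi-coupling formulation \cite{CPSV2}, $\HK(\delta_x,\nu)^2$ is the minimum over probability measures $\gamma$ of $1+\|\nu\|-2\int\Cos(|x-y|)\sqrt{\diff\gamma\,\diff\nu}(y)$. Here $\gamma$ describes where the mass of $\delta_x$ is sent. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Plan}
\HK(\delta_x,\nu)^2=1+\|\nu\|-2\sqrt{K*\nu(x)},\qquad \gamma=\frac{K(x-\cdot)\,\nu}{K*\nu(x)}\quad\text{if }K*\nu(x)>0.
\end{equation}
For a probability measure $\rho$, the average $\int\HK(\delta_x,\nu)^2\,\diff\rho(x)$ therefore equals $1+E_\rho(\nu)$, with $E_\rho$ as follows.

\begin{definition}[Barycenter at scale $t$ \cite{FMS,BMS}]
Let $\rho\in\measp(\R^d)$ have compact support. A barycenter of $\rho$ is a minimizer over $\measp(\R^d)$ of the convex functional
\[
E_\rho(\nu):=\|\nu\|-2\int\sqrt{K*\nu}\,\diff\rho .
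\]
We call $\nu$ a barycenter of $\rho$ at scale $t>0$ if $D_{t\sharp}\nu$ is a barycenter of $D_{t\sharp}\rho$.
\end{definition}
Multiplying $\rho$ by a constant multiplies its barycenters by the square of that constant. To a pair $\rho,\nu$ we always associate
\begin{equation}\label{eq:gfF}
g:=K*\nu,\qquad f:=g^{-1/2}\rho,\qquad F:=K*f .
\end{equation}

\begin{proposition}[Optimality conditions, cf.~\cite{BMS}]\label{prop:Opt}
Barycenters exist. A measure $\nu$ is a barycenter if and only if $f$ is a finite measure, $F\le1$ on $\R^d$, and $F=1$ on $\spt\nu$. All barycenters have the same $g$ on $\spt\rho$, and hence the same $F$.
\end{proposition}
\begin{proof}
Projecting $\nu$ onto the convex hull of $\spt\rho$ does not increase $E_\rho$, and $E_\rho(\nu)\ge\|\nu\|-2\|\rho\|\,\|\nu\|^{1/2}$. Existence follows from weak$*$ compactness. By monotone convergence the one-sided derivative of $E_\rho$ in the direction $\delta_y$ is $1-F(y)$. At a minimizer we thus have $F\le1$, so $f$ is finite and $F$ is continuous. Rescaling $\nu$ gives $\int(1-F)\,\diff\nu=0$. Sufficiency and the last claim follow from the strict concavity of the square root.
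\end{proof}

By \eqref{eq:Plan}, at scale $t$ a data point $x$ sends mass precisely to the part of $\nu$ in $B(x,R/t)$. The optimal plans thus define a simplicial complex. It is the Dowker complex \cite{Dowker} of the relation `sends mass to'.

\begin{definition}[Transport complex]
Let $\nu$ be a barycenter of $\frac1N\sum_{i=1}^N\delta_{x_i}$ at scale $t$. A non-empty subset of $\{x_1,\ldots,x_N\}$ is a simplex of the transport complex of $\nu$ if it is contained in $B(y,R/t)$ for some $y\in\spt\nu$.
\end{definition}

\section{HK barycenter tree of a noisy manifold}\label{sec:Main}
Let $M\subset\R^d$ be a compact $k$-dimensional $C^\infty$ submanifold without boundary. It need not be connected or orientable. Let $p\in C^\infty(M)$ be a positive probability density. Let $\theta\in C^\infty(\R^d)$ be a radial probability density with $\{\theta>0\}=B(0,1)$, and put $\theta_\sigma:=\sigma^{-d}\theta(\cdot/\sigma)$. The data have the density
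\[
\rho_\sigma(x):=\int_M\theta_\sigma(x-y)\,p(y)\,\diff\Hk(y).
\]
The decisive parameter is $b:=t\sigma$, the size of the noise in units of the length scale $1/t$.

\subsection{The flat model}
For $0<b<R$ set
\begin{gather*}
K^\perp(z):=\int_{\R^k}K(x',z)\,\diff x',\qquad q_b(z):=\int_{\R^k}\theta_b(x',z)\,\diff x',\qquad Z_b:=\int\sqrt{K^\perp}\,q_b\,\diff z,\\
\Phi_b(\zeta):=\frac1{Z_b}\int\frac{K^\perp(\zeta-z)}{\sqrt{K^\perp(z)}}\,q_b(z)\,\diff z .
\end{gather*}
The function $\Phi_b$ is smooth and radial, and $\Phi_b(0)=1$. If the data have the density $p_*q_b(z)$ and $\nu$ has the constant density $Z_b^2p_*^2$ on $\R^k\times\{0\}$, then the objects \eqref{eq:gfF} are
\begin{equation}\label{eq:Flat}
g_\infty=Z_b^2p_*^2K^\perp(z),\qquad f_\infty=\frac{q_b(z)}{Z_b\sqrt{K^\perp(z)}},\qquad F_\infty=\Phi_b(z).
\end{equation}

\begin{definition}
A number $b\in(0,R)$ is \emph{subcritical} if $\Phi_b(\zeta)<1$ for $\zeta\neq0$ and $D^2\Phi_b(0)$ is negative definite. It is \emph{supercritical} if $\max\Phi_b>1$.
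\end{definition}

\begin{lemma}\label{lem:Range}
For every $\theta$ and every $d$, all $b\in(0,(6k+12)^{-1/2}]$ are subcritical.
\end{lemma}
\begin{proof}
On $[0,R^2]$ the function $\kappa''(\tau)=\int_0^1(1-u^2)\cos(2u\sqrt\tau)\,\diff u$ decreases from $2/3$ to $2/\pi^2$. Hence $\kappa'(\tau)\le-\frac2{\pi^2}(R^2-\tau)$. Put $\varrho^2=R^2-|z|^2$. The largest eigenvalue of $D^2K^\perp(z)$ is at most
\[
\int_{|x'|<\varrho}\big(2\kappa'+4|z|^2\kappa''\big)(|x|^2)\,\diff x'\le\Big(-\frac{8\varrho^2}{\pi^2(k+2)}+\frac{8|z|^2}3\Big)\int_{|x'|<\varrho}\diff x' .
\]
This is negative if $|z|^2<3/(4k+8+12/\pi^2)$, and in particular if $|z|\le2b$. So the radial function $\Phi_b$ has a negative definite Hessian on $\{|\zeta|\le b\}$. For $|\zeta|>b$ we have $\Phi_b(\zeta)\le\Phi_b(b\zeta/|\zeta|)<1$, because $K^\perp$ is radially non-increasing.
\end{proof}

\subsection{Main results}
Let $I$ be a compact set of subcritical numbers, for instance $[b_0,(6k+12)^{-1/2}]$ with $b_0>0$ arbitrarily small. All constants may depend on $M,p,\theta$ and $I$.

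\begin{theorem}[The barycenter is a manifold]\label{thm:Manifold}
For every integer $r\ge1$ there are $\sigma_0,C>0$ such that the following holds whenever $\sigma\le\sigma_0$ and $b=t\sigma\in I$.
\begin{enumerate}[(i)]
\item The barycenter $\nu$ of $\rho_\sigma$ at scale $t$ is unique.
\item There is a normal vector field $\mathbf u$ on $M$ of class $C^r$, with $|\mathbf u|\le C\sigma^2$ and $|D\mathbf u|\le C\sigma$, such that
\[ \spt\nu=\{y+\mathbf u(y)\,|\,y\in M\}. \]
In particular, $\spt\nu$ is a $k$-dimensional $C^r$ submanifold isotopic to $M$.
\item On its support $\nu$ has a positive $C^r$ density with respect to $\Hk$. At $y+\mathbf u(y)$ this density equals $t^{-k}(Z_b^2\,p(y)^2+o(1))$, uniformly as $\sigma\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The transport complex has the right homotopy type]\label{thm:Complex}
For every $\varepsilon>0$ there are $\sigma_0,c,C>0$ with the following property. Let $\sigma\le\sigma_0$ and let $x_1,\ldots,x_N$ be independent with law $\rho_\sigma$. With probability at least $1-C\sigma^{-k}\exp(-cN\sigma^k)$, every barycenter $\nu$ of $\frac1N\sum_i\delta_{x_i}$ at every scale $t$ with $t\sigma\in I$ satisfies:
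\begin{enumerate}[(i)]
\item The Hausdorff distance between $\spt\nu$ and $M$ is at most $\varepsilon\sigma$.
\item The transport complex of $\nu$ is homotopy equivalent to $M$.
\end{enumerate}
\end{theorem}
So $N\ge C\sigma^{-k}\log(1/\sigma)$ samples suffice, which is the usual order for covering $M$ by random balls of radius $\sigma$.

\begin{remark}[On the noise]
The noise has to be bounded, since by Proposition \ref{prop:Opt} almost every data point lies within $R/t$ of $\spt\nu$. Its presence, on the other hand, is essential to the proof. On a line, the identity $\cos^2+\sin^2=1$ shows that a constant density and a suitable Dirac comb of spacing $\pi/2$ have the same convolution with $K$. Only data off the line can tell them apart.
\end{remark}

\subsection{Rescaling and charts}
From now on $t$ is large, $b\in I$, and we work with
\[
M_t:=tM,\qquad\rho:=t^kD_{t\sharp}\rho_\sigma,\qquad\rho(x)=\int_{M_t}\theta_b(x-y)\,p(y/t)\,\diff\Hk(y).
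\]
The barycenters of $\rho$ are the measures $t^{2k}D_{t\sharp}\nu$, where $\nu$ is a barycenter of $\rho_\sigma$ at scale $t$. Let $\dM$ be the distance to $M_t$, let $U:=\{\dM\le2R\}$, and let $P:U\to M_t$ be the nearest point projection. Then $\spt\rho=\{\dM\le b\}$. Barycenters of measures on this set are supported in $U$, because $F=0$ outside $U$.

A \emph{chart} at $y_0\in M_t$ is a choice of Euclidean coordinates in which $y_0=0$ and the tangent space at $y_0$ is $\R^k\times\{0\}$. We write $p_*$ for the value of $p(\cdot/t)$ at $y_0$. In a chart, $M_t$ is parametrized as a graph $\psi(v)=(v,\psi^\perp(v))$ with area element $J(v)$. The tube $U$ is parametrized by $\Psi(v,z)=\psi(v)+\sum_iz_in_i(v)$, $|z|\le2R$, where the normal frame $(n_i)$ is obtained from the last $d-k$ unit vectors by projection and orthonormalization. Statements in charts are local: they refer to an arbitrary fixed bounded set, hold for $t$ large depending on that set, and are uniform in the chart and in $b$. In this sense
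\[
\Psi=\mathrm{id}+O(1/t),\qquad J=1+O(1/t),\qquad\rho=p_*q_b(z)+O(1/t)\qquad\text{in }C^\ell\text{ for every }\ell .
\]
We fix $b'\in(\max I,R)$ and put $V:=\{|z|\le b'\}$. Locally, $V$ is a neighbourhood of $\spt\rho$.

We identify measures on $M_t$ with their distributional densities with respect to $\Hk$, and read these in a chart as distributions in $v$. Define
\[
|\alpha|_{m,L}:=\sup_{\text{charts}}\|\chi_L\alpha\|_m .
\]
The ball $B(0,8L)\subset\R^k$ is covered by a number of balls of radius $L/2$ that depends only on $k$, and changes of chart are $O(1/t)$-close to isometries in every $C^\ell$. A partition of unity at scale $L$ therefore gives
\begin{equation}\label{eq:Cover}
|\alpha|_{m,4L}\le C\,|\alpha|_{m,L}\qquad\text{for }t\ge t_0(L,m),
\end{equation}
where $C$ depends on $m$ but not on $L$.

\section{The kernel on almost flat manifolds}\label{sec:Kernel}
Let $\varphi_0(v):=(v,0)$. For $\varphi:\R^k\to\R^d$ close to $\varphi_0$ we study
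\[
T_\varphi\alpha(x):=K*(\varphi_\sharp\alpha)(x)=\int K(x-\varphi(v))\,\alpha(v)\,\diff v .
\]
Throughout this section $\alpha$ is supported in a ball $B\subset\R^k$. We call $\varphi$ \emph{sufficiently flat} if $\|\varphi-\varphi_0\|_{C^{\ell_0}(2B)}$ is below a threshold, which may depend on $B$ and $L$. The constants in \eqref{eq:Upper}, \eqref{eq:Commutator} and \eqref{eq:Coercive} depend on neither.

\subsection{Upper and lower bounds}
\begin{lemma}\label{lem:Upper}
Let $\varphi$ be sufficiently flat and $\omega\in\{\chi_L,\chi_L^2\}$. Then
\begin{align}
\|T_\varphi\alpha\|_{L^2(\R^d)}&\le C\|\alpha\|_{-s},\label{eq:Upper}\\
\|T_\varphi(\omega\alpha)-\omega(x')\,T_\varphi\alpha\|_{L^2(\R^d)}&\le CL^{-1}\|\alpha\|_{-s}.\label{eq:Commutator}
\end{align}
The map $f\mapsto(K*f)\circ\varphi$ is bounded from $L^2_{\rm loc}$ to $H^s_{\rm loc}$. Locally, \eqref{eq:Upper} persists if the integrand of $T_\varphi\alpha$ is multiplied by a function of $(x,v)$ whose $x$-derivatives of each order are bounded in $C^{\ell_0}$.
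\end{lemma}
\begin{proof}
After cutting off $\varphi-\varphi_0$, the map $(v,z)\mapsto\varphi(v)+(0,z)$ is a diffeomorphism of $\R^d$ that is $C^{\ell_0}$-close to the identity. The dual of the trace theorem $H^{(d+5)/2}(\R^d)\to H^s(\R^k)$ gives $\|\varphi_\sharp\alpha\|_{H^{-(d+5)/2}}\le C\|\alpha\|_{-s}$. Lemma \ref{lem:Fourier} now yields \eqref{eq:Upper}.

Up to a unitary factor, the commutator of $K*{}$ with multiplication by $e^{i\zeta\cdot x}$ is the Fourier multiplier $\hat K(\xi+\zeta)-\hat K(\xi)$. Its modulus is at most $C|\zeta|\jap{\zeta}^{(d+5)/2}\jap{\xi}^{-(d+5)/2}$. Writing $\omega$ as a Fourier integral, we find that the commutator of $K*{}$ with $\omega(x')$ has norm at most $C/L$ from $H^{-(d+5)/2}$ to $L^2$. Since $\omega(\varphi(v)')-\omega(v)$ is as small as we wish in $C^{\ell_0}$, \eqref{eq:Commutator} follows. The third claim is dual to \eqref{eq:Upper}. For the last one, cut off the factor in $x$ and expand it in a Fourier series in $x$.
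\end{proof}

Each $\hat K_z$ has zeros, but they move with $z$. Averaging over $z$ therefore gives a lower bound of the same order as \eqref{eq:Upper}. To pass to curved manifolds we use a device from the theory of generalized Radon transforms \cite{GS,FSU}: we compare the normal operators, rather than the operators $T_\varphi$ themselves.

\begin{proposition}[Ellipticity]\label{prop:Coercive}
Let $w\in C_c^\infty(\{0<|z|<R\})$ be non-negative and not identically zero. There is $c>0$ such that for sufficiently flat $\varphi$,
\begin{equation}\label{eq:Coercive}
\int|T_\varphi\alpha(x)|^2\,w(z)\,\diff x\ge c\,\|\alpha\|_{-s}^2 .
\end{equation}
\end{proposition}
\begin{proof}
\textbf{Step 1: Flat case.}
For $\varphi=\varphi_0$ the left side is a constant multiple of $\int|\hat\alpha|^2\Lambda\,\diff\xi$, with the continuous function $\Lambda(\xi):=\int|\hat K_z(\xi)|^2w(z)\,\diff z$. The substitution $x'=\sqrt{R^2-|z|^2}\,v$ shows that $z\mapsto\hat K_z(\xi)$ is real analytic on $|z|<R$. It is positive for $|z|$ close to $R$, so its zero set is negligible and $\Lambda(\xi)>0$. By Lemma \ref{lem:Fourier} and the Riemann--Lebesgue lemma, $|\xi|^{2s}\Lambda(\xi)\to\frac12\int A^2w\,\diff z>0$. Hence $\Lambda\ge c\jap{\xi}^{-2s}$.

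\textbf{Step 2: Kernel of the normal operator.}
Regard $w$ as a function on $\R^d$ and let
\[
H(y,Y):=\int K(x)\,K(x-Y)\,w(x+y)\,\diff x .
\]
As $K\in H^2(\R^d)$, the function $H$ and all its $y$-derivatives are of class $C^4$ in $Y$. Write $Y=\varrho\vartheta$ with $|\vartheta|=1$ and $0\le\varrho<2R$. The domain of integration is a lens, which consists of the cap $\{|x|<R,\ x\cdot\vartheta>\varrho/2\}$ and its mirror image. On both caps the integrand agrees with the smooth function $\cos^2|x|\,\cos^2|x-Y|\,w(x+y)$. Therefore $H(y,\varrho\vartheta)$ is smooth in $(y,\varrho,\vartheta)$, up to $\varrho=0$. Taylor expansion in $\varrho$ gives
\begin{equation}\label{eq:Polar}
H(y,Y)=H_0(y,Y)+|Y|^5H_1(y,|Y|,Y/|Y|)\qquad\text{for }|Y|<2R,
\end{equation}
with smooth $H_0$ and $H_1$. Indeed, by the $C^4$ regularity the terms of order at most four form a polynomial in $Y$.

If $|Y|$ is close to $2R$, the lens is a small set around $Y/2$. Since $w$ vanishes near $\{z=0\}$, there is $\delta>0$ such that $H(y,Y)=0$ whenever $|Y|\ge2R-3\delta$ and both $y$ and $y+Y$ are within $\delta$ of $\{z=0\}$.

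\textbf{Step 3: Perturbation.}
The left side of \eqref{eq:Coercive} equals $\iint\alpha(v)\,\alpha(v+W)\,H_\varphi(v,W)\,\diff v\,\diff W$, where
\[
H_\varphi(v,W):=H\big(\varphi(v),\varphi(v+W)-\varphi(v)\big).
\]
By Step 2 we may multiply $H_\varphi$ by a cutoff in $W$ that equals $1$ for $|W|\le2R-2\delta$ and vanishes for $|W|\ge2R-\delta$. We may also multiply it by a cutoff in $v$ that equals $1$ on $B$. Let $\Theta$ be the resulting kernel for $\varphi$ minus the one for $\varphi_0$. One has
\[
\varphi(v+\varrho\vartheta)-\varphi(v)=\varrho\int_0^1D\varphi(v+\tau\varrho\vartheta)\,\vartheta\,\diff\tau,
\]
and the integral is close to the unit vector $(\vartheta,0)$ in $C^{\ell_0-1}$. Insert this into \eqref{eq:Polar}. As $\varphi\to\varphi_0$ in $C^{\ell_0}$, the kernel $\Theta$ is the sum of a function that is $o(1)$ in $C^{\ell_0}$ and a function whose derivatives $\partial_v^\beta\partial_W^\gamma$ of order less than $\ell_0$ are bounded by $o(1)|W|^{5-|\gamma|}$. Splitting the latter dyadically in $|W|$ and integrating by parts yields
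\[
|\hat\Theta(\zeta,\xi)|\le o(1)\,\jap{\zeta}^{-s-k-1}\jap{\xi}^{-k-5}.
\]
Now $k+5=2s$ and $\jap{\xi}^{-s}\le C\jap{\zeta}^s\jap{\xi-\zeta}^{-s}$. So the quadratic form of $\Theta$ is bounded in modulus by
\[
C\iint|\hat\Theta(\zeta,\xi)|\,|\hat\alpha(\xi)|\,|\hat\alpha(\xi-\zeta)|\,\diff\xi\,\diff\zeta\le o(1)\,\|\alpha\|_{-s}^2 .
\]
Together with Step 1 this proves the claim.
\end{proof}
We fix such a $w$ with support in $\{0<|z|<\frac12\min I\}$. Then $w\le Cq_b$ for $b\in I$, and locally $w\le C\rho$.

\subsection{Higher derivatives}
Although $K$ is only of class $C^{1,1}$, the function $T_\varphi a$ is smooth on $V$ when $a$ and $\varphi$ are. The reason is that spheres of radius $R$ centered in $V$ meet the image of $\varphi$ transversally.

\begin{lemma}\label{lem:Transfer}
Let $\varphi$ be close to $\varphi_0$ in $C^1$, let $\varphi\in C^{|\beta|+1}$ and $a\in C^{|\beta|}$. For $x$ in a neighbourhood of $V$, the derivative $\partial^\beta T_\varphi a(x)$ is a finite sum of terms
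\begin{equation}\label{eq:Transfer}
\int K(x-\varphi)\;\Xi(x-\varphi,D\varphi)\;\partial^{\gamma_0}a\,\prod_{l=1}^{j}\partial^{\gamma_l}D\varphi\;\diff v,
\end{equation}
where $j\ge0$, $|\gamma_l|\ge1$ for $l\ge1$, and $\sum_{l\ge0}|\gamma_l|\le|\beta|$. The coefficients $\Xi$ are smooth and independent of $a$ and $\varphi$. If $\beta$ is tangential and $\varphi=\varphi_0$, the coefficient of the term with $j=0$ equals $1$ for $\gamma_0=\beta$ and $0$ for $\gamma_0\neq\beta$.
\end{lemma}
\begin{proof}
Let $Q(x,v):=|x-\varphi(v)|^2$. Choose a smooth function $\zeta$ that equals $1$ near $R^2$ and has such a small support that $|\nabla_vQ|\ge c$ wherever $\zeta(Q)\ne0$. This is possible because $b'<R$. Let $e_i$ be the $i$-th unit vector of $\R^k$ if $i\le k$, and $e_i:=0$ if $i>k$. Put
\[
Q_i:=\partial_{x_i}Q+e_i\cdot\nabla_vQ,\qquad W_i:=e_i-\zeta(Q)\,Q_i\,\frac{\nabla_vQ}{|\nabla_vQ|^2}.
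\]
Then $(\partial_{x_i}+W_i\cdot\nabla_v)\,\kappa(Q)=\kappa'(Q)(1-\zeta(Q))Q_i=\kappa(Q)\,\varsigma_i$ with a smooth function $\varsigma_i$, which we set to zero for $Q\ge R^2$. Integration by parts gives, for any amplitude $A(x,v)$,
\[
\partial_{x_i}\int\kappa(Q)\,A\,\diff v=\int\kappa(Q)\,\big(\partial_{x_i}A+\operatorname{div}_v(W_iA)+\varsigma_iA\big)\,\diff v .
\]
Both $W_i$ and $\varsigma_i$ are smooth functions of $(x-\varphi,D\varphi)$, so iteration yields \eqref{eq:Transfer}. For $\varphi=\varphi_0$ and $i\le k$ one has $Q_i=0$, hence $W_i=e_i$ and $\varsigma_i=0$.
\end{proof}

The flat model suggests the approximate barycenter
\[
\bar\nu:=\bar a\,\Hk|_{M_t},\qquad\bar a(y):=Z_b^2\,p(y/t)^2 .
\]
Let $\bar g,\bar f,\bar F$ be associated with $\rho$ and $\bar\nu$ by \eqref{eq:gfF}.

\begin{corollary}\label{cor:Approx}
In charts, $\bar g=g_\infty+O(1/t)$ on $V$ and $\bar F\circ\Psi=\Phi_b(z)+O(1/t)$, both in $C^\ell$ for every $\ell$. In particular $\bar g\ge c$ on $V$. This also holds for any fixed $b\in(0,R)$, with $b'\in(b,R)$. For $b\in I$ one has in addition
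\begin{equation}\label{eq:Concave}
\bar F-\bar F\circ P\le-c\,\dM^2+Ct^{-2}\qquad\text{on }U .
\end{equation}
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:Transfer} to $\bar g=T_\psi(J\bar a)$ and to the flat model, and compare term by term. This gives the first expansion. It implies $\bar f=f_\infty+O(1/t)$, and hence the second one. By compactness of $I$ we have $\Phi_b(z)\le1-c|z|^2$ for $|z|\le2R$. So the left side of \eqref{eq:Concave} is at most $-c\,\dM^2+C\dM/t$.
\end{proof}

\section{Penalized barycenters}\label{sec:Penalized}
\subsection{Definition and optimality conditions}
\begin{definition}[Penalized barycenter]
For $\eta>0$, an $\eta$-barycenter is a minimizer of
\[
E_\rho(\nu)+\frac\eta2\int_{M_t}(a-\bar a)^2\,\diff\Hk
\]
among all $\nu\in\measp(U)$ whose projection $P_\sharp\nu$ has a density $a\in L^2(M_t)$.
\end{definition}
Minimizers exist by the direct method, and $a$ is unique by strict convexity. In order to treat samples at the same time, we define for $\rho'\in\measp(\spt\rho)$
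\[
\Delta:=\sup\Big\{\Big|\int\phi\,\diff(\rho'-\rho)\Big|\ \Big|\ \phi\text{ is $1$-Lipschitz and supported in a ball of radius }1\Big\}.
\]
In this section $\nu$ is either an $\eta$-barycenter with $\eta>0$, in which case we put $\rho':=\rho$, or a barycenter of some $\rho'$ with $\Delta\le1$, in which case we put $\eta:=0$. The objects $g,f,F$ belong to $\rho'$ and $\nu$. Further,
\[
\alpha:=P_\sharp\nu-\bar\nu,\qquad G(y):=\max_{P^{-1}(y)}F\quad\text{for }y\in M_t .
\]
Unless stated otherwise, constants and lower bounds on $t$ are independent of $\eta$.

\begin{lemma}\label{lem:PenOpt}
The measure $f$ is finite, $\nu$ is concentrated on $\{F=G\circ P\}$, and $\nu(B(x,1))\le C$ for all $x$. If $\eta>0$, then
\begin{equation}\label{eq:PenEL}
a=\big(\bar a+(G-1)/\eta\big)_+ .
\end{equation}
For every continuous function $\omega$ on $U$ with $\omega=\omega\circ P$,
\begin{equation}\label{eq:Sign}
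\int\omega^2(F-1)\,\diff(\nu-\bar\nu)\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
For $\eta=0$, everything except the mass bound follows from Proposition \ref{prop:Opt}. Let $\eta>0$. Differentiating in the direction of a measure $\nu'\ge0$ with bounded Lebesgue density on $U$ gives
\[
\int F\,\diff\nu'\le\int\big(1+\eta(a-\bar a)\big)\circ P\,\diff\nu' .
\]
Hence $f$ is finite, $F$ is continuous, and $G\le1+\eta(a-\bar a)$ almost everywhere. Rescaling $\nu$ gives equality for $\nu'=\nu$. So $F=G\circ P=(1+\eta(a-\bar a))\circ P$ holds $\nu$-almost everywhere, and \eqref{eq:PenEL} follows. The left side of \eqref{eq:Sign} is at least $\int\omega^2(G-1)(a-\bar a)\,\diff\Hk$, and this integrand is non-negative by \eqref{eq:PenEL}.

Let $\mathfrak m:=\sup_x\nu(B(x,1))$. On $\{F<1\}$ the measure $\nu$ vanishes if $\eta=0$, and its projection is dominated by $\bar\nu$ if $\eta>0$. Thus
\[
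\nu(B(x,1))\le C+\int_{B(x,1)}F\,\diff\nu\le C+\int_{B(x,1+R)}\sqrt g\,\diff\rho'\le C+C\sqrt{\mathfrak m},
\]
which bounds $\mathfrak m$.
\end{proof}

\subsection{Local stability and concentration on a graph}
A comparison of energies would control $\nu-\bar\nu$ only on average over the large manifold $M_t$. We need an estimate in every ball.

\begin{proposition}[Local stability]\label{prop:Stability}
Let $\epsilon^2:=t^{-2}+\Delta$. For large $t$ and every ball $B\subset\R^d$ of radius one,
\[
\int_B(g-\bar g)^2\,\diff\rho+\int_B\dM^2\,\diff\nu+|\alpha|_{-s,1}^2\le C\epsilon^2 .
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: Preparation.}
Put $\mu:=\nu-\bar\nu$ and $h:=K*\mu=g-\bar g$. Then
\[
\bar g^{-1/2}-g^{-1/2}=\lambda h,\qquad\lambda:=\big(\sqrt{g\bar g}\,(\sqrt g+\sqrt{\bar g})\big)^{-1}.
\]
On $\spt\rho$ we have $g\le C$ and $c\le\bar g\le C$. At each point either $g\ge\bar g/2$ or $|h|\ge c$. Consequently
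\begin{equation}\label{eq:Lambda}
c\le\lambda\le C(1+\lambda h^2).
\end{equation}
Let $L\ge10$. In a chart, define $\omega$ on $U$ by $\omega(\Psi(v,z)):=\chi_L(v)$ and set
\[
X_1:=\int\omega^2\lambda h^2\,\diff\rho',\qquad X_2:=\int\omega^2\dM^2\,\diff\nu,\qquad X_3:=\|\chi_L\alpha\|_{-s}^2 .
\]
Let $X$ be the supremum of $X_1+X_2+X_3$ over all charts. It is finite because $f$ and $\nu$ are. By the covering argument for \eqref{eq:Cover}, the same quantities with $4L$ in place of $L$ are at most $CX$. We will also use that replacing $\rho$ by $\rho'$ changes the integral of a function with bounded Lipschitz norm and support in $B(0,CL)$ by at most $C_L\Delta$.

\textbf{Step 2: Commutators.}
For $j=1,2$ and $x\in U$ let
\[
\Gamma_j(x):=K*(\omega^j\mu)(x)-\omega^j(x)h(x)=\int K(x-y)\big(\omega^j(y)-\omega^j(x)\big)\,\diff\mu(y).
\]
These functions are uniformly Lipschitz, and $|\Gamma_j|\le C/L$. Split $\mu=\alpha+(\nu-P_\sharp\nu)$. By \eqref{eq:Commutator} for $T_\psi(J\chi_{4L}\alpha)$, and since $|\omega(x)-\chi_L(x')|\le C_L/t$, the contribution of $\alpha$ has $L^2(U)$-norm at most $CL^{-1}X^{1/2}$. Since $\omega=\omega\circ P$, the other contribution is
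\[
\int\big(K(x-y)-K(x-Py)\big)\big(\omega^j(y)-\omega^j(x)\big)\,\diff\nu(y).
\]
By the mass bound, its square is at most $CL^{-2}\int_{B(x,3R)}\dM^2\,\diff\nu$. We integrate in $x$ and argue in the same way for $K*(\omega(\nu-P_\sharp\nu))$. This gives
\begin{equation}\label{eq:Gamma}
\|\Gamma_j\|_{L^2(U)}^2\le CL^{-2}X,\qquad\|K*(\omega(\nu-P_\sharp\nu))\|_{L^2}^2\le CX_2 .
\end{equation}
Together with \eqref{eq:Lambda} we obtain $\int\lambda\Gamma_2^2\,\diff\rho'\le CL^{-2}X+C_L\Delta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:GammaH}
\Big|\int\Gamma_2\,\lambda h\,\diff\rho'\Big|\le CL^{-1}X+C_L\,\epsilon X^{1/2}.
\end{equation}

\textbf{Step 3: Convexity.}
By \eqref{eq:Sign}, $\int\omega^2(\bar F-F)\,\diff\mu\le\int\omega^2(\bar F-1)\,\diff\mu$. Up to an error of at most $C_L\Delta$, the left side equals
\[
\int K*(\omega^2\mu)\,\big(\bar g^{-1/2}-g^{-1/2}\big)\,\diff\rho'=X_1+\int\Gamma_2\,\lambda h\,\diff\rho' .
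\]
By Corollary \ref{cor:Approx}, the right side is
\[
\int\omega^2(\bar F-\bar F\circ P)\,\diff\nu+\int\omega^2(\bar F-1)\,\diff\alpha\le-cX_2+C_Lt^{-2}+C_Lt^{-1}X_3^{1/2}.
\]
With \eqref{eq:GammaH} we conclude that $X_1+X_2\le CL^{-1}X+C_L(\epsilon X^{1/2}+\epsilon^2)$.

\textbf{Step 4: Ellipticity.}
On $U$ one has $K*(\omega\alpha)=\omega h+\Gamma_1-K*(\omega(\nu-P_\sharp\nu))$. Proposition \ref{prop:Coercive} for $\varphi=\psi$, together with \eqref{eq:Lambda} and \eqref{eq:Gamma}, yields
\[
X_3\le C\int|K*(\omega\alpha)|^2\,\diff\rho\le C(X_1+X_2)+CL^{-2}X+C_L\Delta .
\]
Taking the supremum over charts, we get $X\le CL^{-1}X+C_L(\epsilon X^{1/2}+\epsilon^2)$. Fix $L\ge2C$. Then $X\le C\epsilon^2$, which implies the claim.
\end{proof}

\begin{corollary}\label{cor:Graph}
\begin{enumerate}[(i)]
\item As $\epsilon\to0$, $\int\phi\,\diff(\nu-\bar\nu)\to0$ uniformly over all $1$-Lipschitz $\phi$ supported in a ball of radius $R$. Moreover, $g-\bar g\to0$ and $F-\bar F\to0$ uniformly.
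\item Let $\rho'=\rho$ and let $t$ be large. In each chart, $z\mapsto F(\Psi(v,z))$ has a unique maximizer $u(v)$, at which its Hessian is at most $-c$. One has $|u|+|Du|\le C/t$, and $\nu$ is concentrated on the graph parametrized by $\varphi(v):=\Psi(v,u(v))$.
\end{enumerate}
\end{corollary}
\begin{proof}
\textbf{(i):} The part $\nu-P_\sharp\nu$ contributes $O(\epsilon)$. For the part $\alpha$, approximate $\phi$ uniformly by smooth functions and use the local mass bound. Taking for $\phi$ the translates of $K$ gives $g-\bar g\to0$. In particular $g\ge c$ on $V$, and $F-\bar F\to0$ follows.

\textbf{(ii):} Now $\lambda\le C$ on $\spt\rho$ and $F-\bar F=-K*(\lambda h\rho)$. The function $\lambda h\rho$ is continuous and $D^2K$ is bounded, so Proposition \ref{prop:Stability} gives $\|F-\bar F\|_{C^2}\le C/t$. Thus $F\circ\Psi=\Phi_b(z)+O(1/t)$ in $C^2$. The claims follow from subcriticality, the implicit function theorem and Lemma \ref{lem:PenOpt}.
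\end{proof}

\subsection{A high-order estimate}
For the rest of this section $\rho'=\rho$. If $P_\sharp\nu$ has the density $a$, then $g=T_\varphi(Ja)$ in charts.

\begin{lemma}\label{lem:Bootstrap}
Let $t$ be large and $\ell\ge0$ arbitrary. A bound for $a$ in $C^\ell$ implies local bounds for $g|_V$ and $f$ in $C^{\ell+1}$, and for $u$ and $G$ in $C^{\ell+2}$. If $\eta>0$ and $a>0$ everywhere, then $a$ and $u$ are smooth, and all derivatives of $a$ and $G$ are bounded uniformly for $\eta$ bounded away from zero.
\end{lemma}
\begin{proof}
Suppose that $u$ is bounded in $C^{i+1}$ for some $i\le\ell$, as is the case for $i=0$. Apply Lemma \ref{lem:Transfer} with $|\beta|\le i$ and differentiate once more under the integral. This bounds $g|_V$ and $f$ in $C^{i+1}$, and hence $F$ in $C^{i+3}$. The implicit function theorem bounds $u$ and $G$ in $C^{i+2}$. The first claim follows by induction. For the second, iterate the first with $a=\bar a+(G-1)/\eta$, starting from the bound on $G$ in $C^1$.
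\end{proof}

These bounds degenerate as $\eta\to0$. The next result does not. Given $r$, fix an integer $n$ so large that
\[
m:=n-s>\ell_1+k/2,\qquad\text{where}\quad\ell_1:=\lceil n/2\rceil+\ell_0+r+1 .
\]
Then $H^m$ embeds locally compactly into $C^{\ell_1}$. If $|\alpha|_{m,1}\le1$, interpolation with Proposition \ref{prop:Stability} shows that $\alpha=a-\bar a$ is uniformly small. In particular,
\begin{equation}\label{eq:Positive}
|\alpha|_{m,1}\le1\quad\Longrightarrow\quad a\ge\tfrac12\min\bar a>0\qquad\text{for large }t .
\end{equation}

\begin{proposition}\label{prop:High}
For every $\delta>0$ there is $t_0$ such that for all $t\ge t_0$, $b\in I$ and $\eta>0$,
\[
|\alpha|_{m,1}\le1\quad\Longrightarrow\quad|\alpha|_{m,1}\le\delta .
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: Preparation.}
Consider a sequence of parameters with $t\to\infty$, arbitrary $\eta>0$ and $|\alpha|_{m,1}\le1$. We omit the index. It suffices to find a subsequence along which $|\alpha|_{m,1}\to0$. Let $L\ge10$, to be fixed at the end, and choose charts in which $\|\chi_L\alpha\|_m\ge\frac12|\alpha|_{m,L}$. We may assume that $b$ and $p_*$ converge, and we use the flat model \eqref{eq:Flat} for their limits. All bounds and limits below are local, and those for $g$ are on $V$.

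The function $\alpha$ is bounded in $H^m$ and tends to zero in $H^{-s}$, hence also in $H^{m-1}$ and in $C^{\ell_1}$. By \eqref{eq:Positive} and Lemma \ref{lem:Bootstrap}, the functions $a,u,g,f,F$ are smooth and
\begin{equation}\label{eq:Equation}
\eta\,\alpha=G-1 .
\end{equation}
The same lemma and Corollary \ref{cor:Graph} show that $\varphi\to\varphi_0$, $g\to g_\infty$, $f\to f_\infty$ and $F\to F_\infty$ in $C^{\ell_1}$. In particular $\varphi$ is eventually sufficiently flat. Put $\tilde F:=F\circ\Psi$ and $F_\gamma(v):=(\partial^\gamma\tilde F)(v,u(v))$. By the chain rule,
\begin{equation}\label{eq:Chain}
F_\gamma=(K*\partial^\gamma f)\circ\varphi+\sum_{|\gamma'|\le|\gamma|}c_{\gamma\gamma'}\,(K*\partial^{\gamma'}f)\circ\varphi,\qquad c_{\gamma\gamma'}\to0\text{ in }C^{\ell_0}.
\end{equation}

\textbf{Step 2: The graph is smoother than the density.}
Suppose that $u$ is bounded in $H^{i+1-s}$ for some $2\le i\le n$, as is the case for $i=2$. Consider a term \eqref{eq:Transfer} of $\partial^\beta g=\partial^\beta T_\varphi(Ja)$ with $|\beta|\le i$. Among the factors $\partial^{\gamma_0}(Ja)$ and $\partial^{\gamma_l}D\varphi$, pick one with the largest $|\gamma_l|$, $l\ge0$. It is bounded in $H^{-s}$. All others have $|\gamma_l|\le n/2$ and are bounded in $C^{\ell_0}$. By Lemma \ref{lem:Upper}, $g$ is bounded in $H^i$. So is $f=\rho g^{-1/2}$, since each term of the chain rule contains at most one derivative of $g$ of order above $n/2$. By \eqref{eq:Chain} and Lemma \ref{lem:Upper}, the $F_\gamma$ with $|\gamma|\le i$ are bounded in $H^s$.

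Now differentiate the identity $\nabla_z\tilde F(v,u(v))=0$. For $1\le|\beta|\le i-1$, this expresses $\partial^\beta u$ as the inverse of $D_z^2\tilde F(v,u(v))$ applied to a polynomial in the $F_\gamma$, $|\gamma|\le|\beta|+1$, and in derivatives of $u$ of order less than $|\beta|$. As $H^s$ is an algebra, induction on $|\beta|$ bounds $u$ in $H^{i-1+s}$. Since $i-1+s\ge i+2-s$, we can repeat the argument until $i=n$.

We conclude that $g$ and $f$ are bounded in $H^n$, that $u$ is bounded in $H^{n-1+s}$, and that the $F_\gamma$ with $|\gamma|\le n$ are bounded in $H^s$. By interpolation, $g\to g_\infty$ in $H^{n-1}$ and $u\to0$ in $H^{n-2+s}$. In particular $D\varphi\to D\varphi_0$ in $H^m$.

\textbf{Step 3: Linearization at top order.}
Let $\beta$ be tangential with $|\beta|=n$, and let $A:=\chi_{4L}\partial^\beta\alpha$, which is bounded in $H^{-s}$. In the expansion \eqref{eq:Transfer} of $\partial^\beta g$, each term with $j\ge1$ tends to zero in $L^2$. Indeed, $\partial^{\gamma_1}D\varphi\to0$ in $H^{-s}$, and even in $C^{\ell_0}$ if $|\gamma_1|\le n/2$. The coefficients of the terms with $j=0$ converge to their flat values, and $\partial^\beta(Ja)-\partial^\beta\alpha\to0$ in $H^{-s}$. Therefore $\partial^\beta g=T_\varphi A+o(1)$ in $L^2(V\cap\{|x'|\le3L\})$.

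The tangential derivatives of $\rho$ tend to zero uniformly. Those of $g$ tend to zero in $L^2$ up to order $n-1$, and uniformly up to order $n/2$. The chain rule thus gives
\begin{equation}\label{eq:Linf}
\partial^\beta f=-w_\infty\,T_\varphi A+o(1)\quad\text{in }L^2(\{|x'|\le3L\}),\qquad w_\infty:=\frac{f_\infty}{2g_\infty},
\end{equation}
where $w_\infty$ is extended by zero outside $V$. Note that $cw\le w_\infty\le C$.

Write $\beta=e_i+\beta'$. As $u(v)$ is a critical point, $G(v)=\tilde F(v,u(v))$ satisfies $\partial_iG=F_{e_i}$. Hence $\partial^\beta G-F_\beta$ is a sum of products of some $F_\gamma$, $|\gamma|\le n$, with at least one derivative of $u$, all these derivatives being of order between $1$ and $n-1$. If all orders are at most $n-2$, the product tends to zero in $H^s$ by Step 2. The only other term is $(\partial_{v_i}\nabla_z\tilde F)(v,u(v))\cdot\partial^{\beta'}u$. Its second factor is bounded in $H^s$. Its first factor tends to zero in $C^{\ell_0}$, because $F_\infty$ depends only on $z$. With \eqref{eq:Chain} we obtain
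\begin{equation}\label{eq:LinG}
\partial^\beta G=(K*\partial^\beta f)\circ\varphi+o(1)\qquad\text{in }H^s .
\end{equation}

\textbf{Step 4: Conclusion.}
Apply $\partial^\beta$ to \eqref{eq:Equation} and test with $\chi_L^2A$. The term with $\eta$ has a sign, so \eqref{eq:LinG} and \eqref{eq:Linf} give
\[
0\le\eta\int\chi_L^2A^2\,\diff v=\int T_\varphi(\chi_L^2A)\,\partial^\beta f\,\diff x+o(1)=-\int w_\infty\,T_\varphi(\chi_L^2A)\,T_\varphi A\,\diff x+o(1).
\]
Using \eqref{eq:Commutator} twice, we move one factor $\chi_L$ from the first to the second operator. Proposition \ref{prop:Coercive} then yields
\[
c\,\|\chi_L\partial^\beta\alpha\|_{-s}^2\le\int w_\infty|T_\varphi(\chi_LA)|^2\,\diff x\le CL^{-1}\|\chi_{4L}\partial^\beta\alpha\|_{-s}^2+o(1).
\]
Sum over $\beta$. Terms in which a derivative falls on a cutoff are $o(1)$, since $\alpha\to0$ in $H^{m-1}$. So $\|\chi_L\alpha\|_m^2\le CL^{-1}\|\chi_{4L}\alpha\|_m^2+o(1)$. By \eqref{eq:Cover} and the choice of the charts,
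\[
|\alpha|_{m,L}^2\le CL^{-1}|\alpha|_{m,L}^2+o(1).
\]
For $L\ge2C$ it follows that $|\alpha|_{m,1}\le C|\alpha|_{m,L}\to0$.
\end{proof}

\subsection{Removing the penalty}
\begin{proof}[Proof of Theorem \ref{thm:Manifold}]
\textbf{Step 1: Continuation in $\eta$.}
Let $\delta\in(0,\frac12]$, and fix $t$ so large that \eqref{eq:Positive} and Proposition \ref{prop:High} apply. We indicate the dependence on $\eta$ by a subscript. If $\eta_j\to\eta>0$, every weak$*$ cluster point of $\eta_j$-barycenters is an $\eta$-barycenter. So $a_\eta$ is weakly continuous in $\eta$. As $G_\eta$ is bounded in $C^1$, formula \eqref{eq:PenEL} upgrades this to continuity in the sup-norm. By Lemma \ref{lem:Bootstrap}, $a_\eta$ is then continuous in every $C^\ell$ on the open set of those $\eta$ for which $\min a_\eta>0$. By \eqref{eq:PenEL} this set contains all large $\eta$, and $\alpha_\eta=(G_\eta-1)/\eta\to0$ in every $C^\ell$ as $\eta\to\infty$.

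Consider the set of $\eta>0$ with $|\alpha_\eta|_{m,1}\le\delta$. We have just seen that it is not empty. It is closed in $(0,\infty)$ by lower semicontinuity of the norm. Near any of its points we have $|\alpha_\eta|_{m,1}\le1$, by \eqref{eq:Positive} and the continuity above. So it is open by Proposition \ref{prop:High}. Hence it is all of $(0,\infty)$.

\textbf{Step 2: The limit $\eta\to0$.}
Let $\nu$ be a weak$*$ cluster point of $\eta$-barycenters as $\eta\to0$. Then $E_\rho(\nu)\le E_\rho(\nu')$ for all $\nu'$ with bounded density on $U$, and by approximation for all $\nu'\in\measp(U)$. So $\nu$ is a barycenter of $\rho$. Its projection has a density $a$ with $|a-\bar a|_{m,1}\le\delta$. In particular $a\in C^{\ell_1}$, $|a-\bar a|\le C\delta$ and $a>0$. By Corollary \ref{cor:Graph} and Lemma \ref{lem:Bootstrap}, $\nu$ is concentrated on a normal graph over $M_t$ of class $C^{\ell_1+2}$, with $|u|+|Du|\le C/t$. Since $a>0$, the support of $\nu$ is the whole graph. Undoing the rescaling gives (ii) and (iii) for this barycenter, because $t$ is comparable to $1/\sigma$ and $\delta$ was arbitrary. The maps $y\mapsto y+\tau\mathbf u(y)$, $\tau\in[0,1]$, form an isotopy.

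\textbf{Step 3: Uniqueness.}
Let $\nu'$ be another barycenter. By Proposition \ref{prop:Opt} it has the same $F$, so it lies on the same graph, and $K*(\nu-\nu')=0$ on $\spt\rho$. Put $\varpi:=P_\sharp(\nu-\nu')$. Then $T_\varphi(J\chi_{4L}\varpi)$ vanishes wherever $\chi_L(x')w(z)\neq0$. For large $t$ the map $\varphi$ is sufficiently flat, since $u$ is bounded in $C^{\ell_1}$ and uniformly small. Now \eqref{eq:Coercive}, \eqref{eq:Commutator} and \eqref{eq:Cover} give $|\varpi|_{-s,L}\le CL^{-1}|\varpi|_{-s,L}$. Choosing $L$ large, we get $\varpi=0$ and thus $\nu=\nu'$.
\end{proof}

\section{The transport complex of a finite sample}\label{sec:Complex}
For finite sets $X,Y\subset\R^d$, let $\Dow(X,Y)$ be the complex of all non-empty subsets of $X$ that lie in $B(y,R)$ for some $y\in Y$. The next lemma adapts to this complex the crushing technique of Hausmann and Latschev for Vietoris--Rips complexes \cite{Hausmann,Latschev}.

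\begin{lemma}\label{lem:Dowker}
Let $\delta=10^{-3}R$. Let $X\subset\{\dM\le b\}$ and $Y\subset\{\dM\le\delta\}$ be finite. Assume that every point of $\{\dM\le b\}$ is within $\delta$ of $X$ and that every point of $M_t$ is within $2\delta$ of $Y$. If $t$ is large, then $\Dow(X,Y)$ is homotopy equivalent to $M_t$.
\end{lemma}
\begin{proof}
\textbf{Step 1: Local contractibility.}
Let $o\in M_t$ and let $\Omega$ be convex with $B(o,R)\subset\Omega\subset B(o,5R)$. We claim that $\Dow(X\cap\Omega,Y\cap\Omega)$ is contractible. We delete the points of the disjoint union of $X\cap\Omega$ and $Y\cap\Omega$ one at a time, in order of decreasing distance from $o$, until all remaining points lie in $B(o,R/2)$. Points of both sets remain, so the final complex is a simplex.

Let $x$, which may belong to either set, be the point to be deleted, and let $\varrho:=|x-o|\in[R/2,5R]$. Put $\tau:=1/50$ and $x_\tau:=(1-\tau)x+\tau o$. In $B(o,6R)$ the manifold $M_t$ is $O(1/t)$-close to a plane through $o$. So there is a point $\tilde x$ in the same set as $x$ with $|\tilde x-x_\tau|\le4\delta$. It lies in $B(x_\tau,\tau R)\subset\Omega$. Also $|\tilde x-o|\le(1-\tau)\varrho+4\delta<\varrho$, so it has not been deleted. If $y$ is a remaining point with $|y-x|<R$, then $|y-o|\le\varrho$ and
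\[
|y-x_\tau|^2=(1-\tau)|y-x|^2+\tau|y-o|^2-\tau(1-\tau)\varrho^2\le(1-\tau)R^2+\tau^2\varrho^2\le0.99\,R^2 .
\]
Hence $|y-\tilde x|<R$. If $x\in Y$, its deletion therefore does not change the complex. If $x\in X$, every simplex containing $x$ can be enlarged by $\tilde x$, and moving $x$ to $\tilde x$ is a deformation retraction. This proves the claim.

\textbf{Step 2: Two maps.}
Let $\Dow:=\Dow(X,Y)$. Each simplex $S$ lies in $B(o,R+\delta)$ for some $o\in M_t$. So the simplexwise affine map from $\Dow$ to $\R^d$ takes values in $U$. Let $\pi:\Dow\to M_t$ be its composition with $P$. Conversely, take a partition of unity on $M_t$ subordinate to the balls $B(x,R/2)$, $x\in X$, and use it as barycentric coordinates. As every point of $M_t$ is within $2\delta$ of $Y$, this defines a map $\iota:M_t\to\Dow$. The affine image of $\iota(y)$ is within $R/2$ of $y$. Projecting the segment between the two points shows that $\pi\circ\iota$ is homotopic to the identity.

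\textbf{Step 3: Conclusion.}
For a simplex $S$ let $\Omega_S:=\conv S+B(0,3R)$ and $\Dow_S:=\Dow(X\cap\Omega_S,Y\cap\Omega_S)$. These subcomplexes increase with $S$ and are contractible by Step 1. The complex $\Dow_S$ contains $S$. It also contains the image of $S$ under $\iota\circ\pi$, because $\pi$ maps $S$ to within $R+\delta$ of $\conv S$. The carrier lemma \cite[Lemma 10.1]{Bjorner} states that two maps carried by such an increasing family of contractible sets are homotopic. So $\iota\circ\pi$ is homotopic to the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Complex}]
Let $\rho_N:=\frac1N\sum_i\delta_{x_i}$ and $\rho':=t^kD_{t\sharp}\rho_N$. Fix a small $\tau>0$ and divide $\R^d$ into cubes $Q$ of side $\tau\sigma$. At most $C_\tau\sigma^{-k}$ of them meet $\spt\rho_\sigma$, and $\rho_\sigma(Q)\le C\sigma^k$. By Bernstein's inequality, outside an event of probability $C_\tau\sigma^{-k}\exp(-c_\tau N\sigma^k)$ we have $|\rho_N(Q)-\rho_\sigma(Q)|\le\tau^{d+1}\sigma^k$ for all $Q$. Then $\Delta\le C\tau$ for every $t$ with $t\sigma\in I$.

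Let $\nu$ be a barycenter of $\rho'$ and let $\delta>0$. For small $\tau$ and large $t$ the following statements hold.
\begin{itemize}
\item By Corollaries \ref{cor:Approx} and \ref{cor:Graph}(i), $F<1$ on $\{\dM\ge\delta\}$. So $\spt\nu\subset\{\dM\le\delta\}$.
\item By Corollary \ref{cor:Graph}(i) for $\phi=(\delta-|\cdot-y|)_+$, every $y\in M_t$ is within $\delta$ of $\spt\nu$.
\item For $y\in\spt\rho$ the same $\phi$ satisfies $\int\phi\,\diff\rho\ge c(\delta)>\Delta$. So $y$ is within $\delta$ of $X:=\{tx_1,\ldots,tx_N\}$.
\end{itemize}
The first two statements give (i) if $\delta\le\varepsilon\min I$. Now take $\delta=10^{-3}R$. The transport complex has finitely many simplices, so it equals $\Dow(X,Y)$ for some finite $Y\subset\spt\nu$, which we may enlarge to be $\delta$-dense in $\spt\nu$. Lemma \ref{lem:Dowker} gives (ii).
\end{proof}

\section{Non-collapse and non-monotonicity}\label{sec:Limits}
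We first show that the condition $\Phi_b\le1$ cannot be dropped.

\begin{proposition}\label{prop:Super}
Let $b$ be supercritical. There is $c>0$ such that for small $\sigma$, every barycenter of $\rho_\sigma$ at scale $b/\sigma$ has at least a fraction $c$ of its mass at distance at least $c\sigma$ from $M$.
\end{proposition}
\begin{proof}
Let $\nu$ be a barycenter of the rescaled measure $\rho$. The mass bound of Lemma \ref{lem:PenOpt} did not use subcriticality, so $\|\nu\|\le Ct^k$. By Corollary \ref{cor:Approx} there is a shell $\{\varrho_1\le\dM\le\varrho_2\}\subset U$, with $\varrho_1<\varrho_2$ independent of $t$, on which $\bar F\ge1+c$. Let $\nu'$ be Lebesgue measure on this shell. Since $\bar g\ge c$ on $\spt\rho$, Taylor expansion gives, for a small fixed $\tau>0$,
\[
E_\rho(\nu)\le E_\rho(\bar\nu+\tau\nu')\le E_\rho(\bar\nu)+\tau\int(1-\bar F)\,\diff\nu'+C\tau^2t^k\le E_\rho(\bar\nu)-ct^k .
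\]
On the other hand $|\bar F-1|\le C(\dM+1/t)$ on $U$, so by convexity
\[
E_\rho(\nu)\ge E_\rho(\bar\nu)+\int(1-\bar F)\,\diff(\nu-\bar\nu)\ge E_\rho(\bar\nu)-C\int\dM\,\diff\nu-Ct^{k-1}.
\]
Hence $\int\dM\,\diff\nu\ge ct^k\ge c\|\nu\|$ for large $t$. As $\dM\le2R$ on $\spt\nu$, the claim follows.
\end{proof}

Theorem \ref{thm:Manifold} also gives a negative answer to the monotonicity question of \cite{FMS} for a continuum of Dirac measures. The failure occurs on open intervals of scales, so it is not an effect of transitions.

\begin{corollary}
For every $n_0\ge2$ there is a smooth, compactly supported probability density on $\R^2$ with the following property. For all $t$ near $1$, the barycenter at scale $t$ is unique and consists of exactly $n_0$ Dirac measures. For all $t$ in an open interval of larger scales, it is unique and has connected support.
\end{corollary}
\begin{proof}
Let $x_i:=(2i,0)$ for $1\le i\le n_0$, let $\rho_0:=n_0^{-1}\sum_i\delta_{x_i}$, and let $\Omega$ be the union of the closed balls of radius $1.2$ around the $x_i$. For $\nu_0:=n_0^{-2}\sum_i\delta_{x_i}$ one finds $f_0=\sum_i\delta_{x_i}$ and $F_0=\sum_iK(\cdot-x_i)$. Since $2>R$, we have $F_0\le1$ with equality exactly at the $x_i$. By Proposition \ref{prop:Opt}, $\nu_0$ is the unique barycenter of $\rho_0$.

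Let probability measures on $\Omega$ converge weakly$*$ to $\rho_0$. By compactness and the joint continuity of $E_\rho(\nu)$, their barycenters converge to $\nu_0$. As $K*\nu_0>0$ on $\Omega$, it follows that $f\to f_0$ weakly$*$ and $F\to F_0$ uniformly. The kernel $K$ is of class $C^{1,1}$, is uniformly concave near $0$, and vanishes near $x_i-x_j$ for $i\neq j$. So $F$ is eventually strictly concave on a fixed ball around each $x_i$, and less than $1$ outside these balls. Each barycenter then has exactly one atom near each $x_i$. Its position is determined by $F$ and its mass by $g$, so the barycenter is unique. These conclusions therefore hold on a weak$*$ neighbourhood of $\rho_0$.

Let $M$ be a smooth simple closed curve through the $x_i$ that stays within distance $1.1$ of $\{x_1,\ldots,x_{n_0}\}$. Choose $p>0$ such that $p\,\Hk|_M$ lies in the interior of the above neighbourhood. Then so does $D_{t\sharp}\rho_\sigma$ for small $\sigma$ and $t$ near $1$. For sufficiently small $\sigma$, Theorem \ref{thm:Manifold} and Lemma \ref{lem:Range} provide the second interval of scales.
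\end{proof}

\section{Conclusion}
For data near a submanifold, the $\HK$ barycenter tree contains a window of scales in which the barycenter is itself a manifold of the correct dimension and isotopy type. In the same window the optimal plans of a finite sample encode the homotopy type. Whether a given ratio of noise to length scale belongs to the window is decided, up to a borderline case, by the single function $\Phi_b$.

Several questions remain open. Our estimates degenerate as $t\sigma\to0$, and it would be interesting to know how little noise suffices to prevent holes in the support. For supercritical ratios the flat model suggests that the manifold branches into sphere bundles over $M$, which we have not proved. Manifolds with boundary or singularities, and a local version of Theorem \ref{thm:Manifold} for Gaussian noise, are further natural targets.

\end{document}
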